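# Design and Verification of Globally Convergent Load-Side Frequency Control Are PSPACE-Hard under Sinusoidal Flows and Load Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Topcu, Li and Low showed that, with linearized branch flows, every controller derived from their optimal load control (OLC) problem reaches the optimum from every initial state. We study this property for lossless, fixed-voltage networks with sinusoidal flows, bounded controllable loads, a balanced disturbance, and disutilities minimized at zero. We prove that it is PSPACE-complete to distinguish two extreme cases. In the first, every OLC controller brings frequencies and loads to the optimum from every initial state. In the second, there is an open set of initial states from which no control within the load limits does so, even a centralized one. Hardness persists when the disturbance is a single transfer, when the transfers that can be supported in the two cases differ by an exponential factor, and when a stable operating point with very small angle differences exists. These are worst-case results: the networks have widely spread parameters, and the failing initial states are far from that operating point.

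## I. Introduction

### A. Motivation

Loads can take part in primary frequency control by reacting to the frequency at their own bus. Zhao, Topcu, Li and Low [1] gave this idea a design method and a guarantee. The designer specifies an OLC problem, and each load applies its inverse marginal disutility to the local frequency. The network then carries out a primal-dual algorithm. On every network, for all strictly convex disutilities and from every initial state, frequencies and loads tend to the optimum.

That theorem uses linearized branch flows. The flow on a lossless line is proportional to the sine of an angle difference, and the distinction matters for a statement about all initial states. The extensions to sinusoidal flows in [2], [3] are local. Global results are available under sufficient conditions on the parameters [4], or for unsaturated integral control, which gives up optimality [5]. Tractable tests address the existence of a synchronous state or a region of attraction around it [6]–[8].

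A designer would like to know on which networks, and up to what loading, the guarantee of [1] survives. If one controller fails, the next question is whether another succeeds. We show that neither question has an efficient general answer, even a crude one, unless P = PSPACE.

### B. Summary

We call an instance *convergent* if every OLC controller reaches the optimum from every state. We call it *unstabilizable* if, from an open set of states, no control within the load limits does. Telling these cases apart is PSPACE-complete. Every property between them is therefore PSPACE-hard, including global convergence of a given controller and existence of a globally convergent design.

The proof develops the view of [1] that network dynamics execute an algorithm. With sinusoidal flows, that algorithm can be any space-bounded computation. A bus that slips against the rest of the network acts as a clock, and each slip performs one step. When the computation halts, it applies a brake to the clock.

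The main difficulty is to cover *every* initial state. Some trajectories follow unstable branches forever, and others hold values between logical 0 and 1. We arrange that every such malfunction also stops the clock.

### C. Prior work and structure of paper

Detecting nontrivial stable equilibria of weighted Kuramoto networks is NP-hard [9], as is AC power flow feasibility [10]. These are static questions. Dynamic hardness results are known for much broader classes of vector fields: NP-hardness of stability and stabilizability for polynomial systems [11], and PSPACE-completeness of finding approximate cycles of systems given by circuits [12]. Symmetric Hopfield networks can simulate discrete computation [13]. Here the only couplings are positive sinusoidal lines, power is injected at only two buses, and the answer must be the same for all controllers.

We borrow several ideas. Multiphase clocking comes from parametron logic [14], and resetting a gate before evaluating it comes from domino logic [15]. The phase reference is a twisted state of a ring [16]. Intermediate logic values are unavoidable in continuous circuits [17], and our three-threshold readers use the thermometer-code idea found in [18]. The upper bound uses reachability under small perturbations, as in [19].

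Section II gives the model and Section III the results. Section IV proves them, and Section V gives an example with exponentially long transients. Section VI concludes. The lemmas are proved in the Appendix.

## II. Network model

The network is a connected graph on a set $\mathcal N$ of $n$ buses. Lines are lossless and voltage magnitudes are fixed. Line $\{j,k\}$ has weight $B_{jk}=B_{kj}>0$, and $B_{jk}=0$ if there is no line. The dynamics are

$$\dot\theta_j=\omega_j,\tag{1}$$

$$M_j\dot\omega_j=-D_j\omega_j-d_j+P_j^m+\sum_kB_{jk}\sin(\theta_k-\theta_j).\tag{2}$$

Here $D_j>0$. Generator buses, $j\in\mathcal G$, have $M_j>0$, and load buses have $M_j=0$. The state is $(\theta,\omega_{\mathcal G})$. Angles are real numbers, so full turns are counted. Linearizing at $\theta=0$ gives the model of [1].

The disturbance $P^m$ is constant and balanced: $\sum_jP^m_j=0$. It is a *transfer* $F\ge0$ if it equals $F$ at a source bus, $-F$ at a sink bus, and zero elsewhere.

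An *admissible control* is a measurable function $d:[0,\infty)\to[-1,1]^n$. This includes the output of any controller that respects the load limits, whatever information it uses.

## III. Design and stability of primary frequency control

### A. Optimal load control

The OLC problem of [1] is

$$\min_{|d_j|\le1,\ \hat d}\ \sum_j\Big(c_j(d_j)+\frac{\hat d_j^2}{2D_j}\Big)\quad\text{subject to}\quad\sum_j(d_j+\hat d_j)=\sum_jP_j^m .$$

**Condition 1.** Each $c_j$ is strictly convex and twice continuously differentiable, with $c_j'(0)=0$.

The optimum is then $d=\hat d=0$, with frequency deviation zero. An *OLC controller* is the feedback $d_j=[c_j'^{-1}(\omega_j)]_{-1}^{1}$ for costs satisfying Condition 1, where the brackets denote clipping. It is continuous and nondecreasing, and it vanishes at zero.

An instance consists of rational data $(B,D,M,P^m)$.

- It is **convergent** if $(\omega(t),d(t))\to(0,0)$ for every OLC controller and every initial state.
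- It is **unstabilizable** if there is a nonempty open set of initial states from which no admissible control gives $(\omega(t),d(t))\to(0,0)$.

With linearized flows, every instance is convergent [1, Theorem 1].

### B. Main results

**Theorem 1.** *Given an instance promised to be either convergent or unstabilizable, deciding which is PSPACE-complete.*

A *machine* is a map $\Psi:\{0,1\}^m\to\{0,1\}^m$, with each coordinate given in disjunctive normal form, together with a start state $z^0$. A state $z$ is *live* if $z_1=1$ and *dead* otherwise. The machine is *mortal* if every orbit of $\Psi$ contains a dead state.

**Lemma 1.** *It is PSPACE-hard to distinguish mortal machines from machines in which the entire orbit of $z^0$ is live.*

**Theorem 2.** *There is an absolute constant $Q_0$ with the following property. Let a machine have $m$ variables and $m'$ terms, put $N=7m+m'+3$, and let $Q\ge\max\{Q_0,N\}$ be an integer. In time polynomial in $N$ and $\log Q$, one can construct a network with $2N+7$ buses, a source $g$ and a sink $r_0$. Its weights and damping constants are rationals with numerators and denominators at most $Q^{O(1)}$. For every choice of inertias $M_j\in[0,1]$:*

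1. *For each transfer $F\in[0,Q^2]$, there is an equilibrium with all angle differences at most $1/Q$. It is stable, modulo a common rotation, under every OLC controller.*
2. *If the machine is mortal, the instance is convergent for every $F\in[0,Q^2]$.*
3. *There is a nonempty open set of initial states from which the following holds under every admissible control. If $20\le F\le Q^2$ and the first $\ell$ states in the orbit of $z^0$ are live, then $\theta_g-\theta_{r_0}$ at some time exceeds its initial value by $2\pi\ell$. If the entire orbit is live, then $\omega(t)\not\to0$ for every $F\ge20$.*

*Parts 2 and 3 remain true if the load limits at all buses other than $g$ are widened to $\pm Q^2$.*

For a network with a source and a sink, define

$$F_{\rm all}=\sup\{F:\text{every transfer in }[0,F]\text{ gives a convergent instance}\},$$

$$F_{\rm any}=\sup\{F:\text{the instance with transfer }F\text{ is not unstabilizable}\}.$$

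Clearly $F_{\rm all}\le F_{\rm any}$.

**Corollary 1.** *For every fixed positive integer $k$, it is PSPACE-hard to distinguish $F_{\rm any}\le20$ from $F_{\rm all}\ge2^{n^k}$. With numerators and denominators polynomially bounded in $n$, it is PSPACE-hard to distinguish $F_{\rm any}\le20$ from $F_{\rm all}\ge n^k$.*

*Proof.* Apply Lemma 1 and Theorem 2 with $Q=\max\{Q_0,2^{n^k}\}$ or $Q=\max\{Q_0,n^k\}$. The number $n=2N+7$ does not depend on $Q$. ∎

### C. Implications

1. *Verification and design.* It is PSPACE-hard to decide whether a given OLC controller converges globally, whether some choice of disutilities does, or whether any controller within the load limits does. The same holds for convergence from almost every state.

2. *Loading margins.* Each of these notions gives a margin between $F_{\rm all}$ and $F_{\rm any}$. None can be approximated in polynomial time within a factor $2^{n^k}$ unless P = PSPACE.

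3. *Certificates.* Consider any sufficient condition for global convergence whose certificates have polynomial size and can be checked in polynomial time. Unless NP = PSPACE, it fails to certify the transfer $20$ on some networks with $F_{\rm all}\ge2^{n^k}$.

4. *Linearization.* For $20\le F\le Q^2$, both kinds of instance have a stable operating point with very small angles. Accuracy of the linear model near that point does not decide global convergence.

**Remark 1.** The constructed networks have seven high-degree buses and parameters of very different sizes. Their failing states carry loop flows and large angle differences, and the transfer exceeds the load limit at the source. We make no claim about typical grids. Convergence concerns frequencies and loads, so the angles need not approach the equilibrium of part 1.

## IV. Convergence analysis

The proof has four steps.

1. We express the machine as a clocked circuit and realize each gate by two buses.
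2. We show that every trajectory either stops slipping or eventually obeys one scalar equation per gate (Lemmas 2 and 3).
3. We show that these equations implement the circuit and detect ambiguous values (Lemmas 4 and 5).
4. For a mortal machine, the source therefore does bounded work, and an energy argument gives convergence.

All implied constants are absolute, $o(1)$ refers to $Q\to\infty$, and $Q_0$ is sufficiently large. Differential relations hold almost everywhere.

### A. The circuit

The circuit has $N$ *cells*. Cell $i$ has a phase $\alpha_i$ and some input cells. For each input $j$, the *lag* $\alpha_i-\alpha_j$ is $\pi/3$ or $2\pi/3$ modulo $2\pi$. A cell is meant to turn on exactly when all its inputs of lag $\pi/3$ are on and all its inputs of lag $2\pi/3$ are off. In the table, $1\le j\le m$.

| Phase | Cell | Inputs | Intended value |
|---|---|---|---|
| $\pi/3$ | readers $\mathsf R_j^+,\mathsf R_j,\mathsf R_j^-$ | $\mathsf W_j$ | $z_j$ |
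| $\pi/3$ | latch $\mathsf L$ | $\mathsf W_0$ | an alarm has occurred |
| $2\pi/3$ | $\mathsf C_j^+,\mathsf C_j$ | $\mathsf R_j^+,\mathsf R_j$ respectively | a copy |
| $\pi$ | one cell per term | $\mathsf C_j$ for a literal $z_j$, $\mathsf R_j$ for $\neg z_j$ | the term |
| $\pi$ | alarm $\mathsf A_0$ | $\mathsf R_1$ | $\neg z_1$ |
| $\pi$ | alarm $\mathsf A_j$ | $\mathsf C_j^+,\mathsf R_j^-$ | $\mathsf R_j^+\wedge\neg\mathsf R_j^-$ |
| $5\pi/3$ | $\mathsf W_j$ | the terms of $\Psi_j$ | $\neg\Psi_j(z)$ |
| $5\pi/3$ | $\mathsf W_0$ | all alarms | no alarm |

Cells other than the latch are *ordinary*. If $j$ is an input of $i$, we call $i$ an output of $j$ and write $i\sim j$ and $j\sim i$. Set $\eta_i=3/4$ for the cells $\mathsf R_j^+$, $\eta_i=1/4$ for the cells $\mathsf R_j^-$, and $\eta_i=1/2$ otherwise.

Write $e^{\mathrm i\alpha_i}=s_ie^{\mathrm i\beta_i}$ with $s_i=\pm1$ and $\beta_i\in\{0,\pm\pi/3\}$. Put $\gamma_i=\beta_i+\pi/2$.

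### B. The network

A ring of six buses supplies reference angles. On the hyperplane $\sum_{k=0}^5\vartheta_k=0$, let

$$U(\vartheta)=-\sum_{k\in\mathbb Z/6}\cos(\vartheta_{k+1}-\vartheta_k).$$

A *hexagon* is a critical point whose consecutive differences are all $\pi/3$, or all $-\pi/3$, modulo $2\pi$.

**Lemma 2.**

1. *There are positive rationals $\zeta_0,\dots,\zeta_5$ such that $\sum_k\zeta_ke^{\mathrm i\vartheta_k}$ vanishes at hexagons and is bounded away from zero on the other critical points of $U$.*
2. *For every $\varepsilon>0$ there is $\delta>0$ such that every absolutely continuous curve with $|\vartheta'+\nabla U(\vartheta)|\le\delta$ eventually stays within $\varepsilon$ of one critical point.*

Set

$$\sigma=Q^{-20},\quad u=Q^{-18},\quad\bar u=Q^{-16},\quad\mu=Q^{-6},\quad\rho=Q^{-2},$$

$$A=2\sigma^{-3},\quad\kappa=A^2/\sigma,\quad H=\kappa^2/A,\quad K=\sigma^{-27},\quad S=\sigma^{-29}.$$

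Until Theorem 2 is proved, the load limits are $|d_g|\le u$ and $|d_j|\le\bar u$ for $j\ne g$. Dividing (2) by $u$ gives the units of the theorem, with the widened limits. Inertias in $[0,1]$ before this division cover all inertias in $[0,1]$ after it.

Let $(\Lambda_i,b_i)=(1,7/3)$ for ordinary cells, and $(\Lambda_{\mathsf L},b_{\mathsf L})=(Q^{10},Q^{-6})$. Define

$$q(v)=v^2(3-v).$$

For $\psi\equiv\pm\pi/3$ or $\pm2\pi/3$, the equation $q(v)=\frac73(1-\cos\psi)$ has three simple roots. Call the smallest $v^-(\psi)<0$ and the largest $v^+(\psi)>2$. For $j\sim i$, put

$$w_{ij}=\begin{cases}v^+(\pi/3)&\text{if $j$ is an input of $i$ with lag }\pi/3,\\0&\text{if }j=\mathsf L,\\v^-(\alpha_i-\alpha_j)&\text{otherwise,}\end{cases}$$

and let

$$p_i=2-b_i+\frac\mu{\Lambda_i}\Big[\eta_i-\sum_{j\sim i}\cos(\alpha_i-\alpha_j)(w_{ij}-1)\Big].\tag{3}$$

The buses are $g$, the ring $r_0,\dots,r_5$, and a pair $x_i,y_i$ for each cell. To give a bus a *field* $h\in\mathbb C$ means to join it to each $r_k$ with weight

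$$\tfrac13\big(|h|+\operatorname{Re}(he^{-\mathrm ik\pi/3})\big)\ge0 .$$

These weights sum to $2|h|$. When the ring angles are $k\pi/3$, the six lines deliver power $\operatorname{Im}(he^{-\mathrm i\theta})$ to a bus at angle $\theta$.

Install the following lines.

- Join consecutive ring buses with weight $K$. Join $g$ to $r_k$ with weight $\zeta_k/\sigma$.
- For each cell, add the lines $x_iy_i$, $x_ig$ and $y_ig$, with weights $\Lambda_i\kappa$, $\Lambda_ib_i$ and $10\Lambda_i$.
- Give $y_i$ the field $\Lambda_iHe^{\mathrm i\gamma_i}$. Give $x_i$ the field $-\Lambda_i\big(\kappa-A(1-\frac32\sigma^2)+\mathrm is_ip_i\big)e^{\mathrm i\gamma_i}$.
- For each pair $i\sim j$, join $x_i$ to $x_j$ with weight $\mu/\sigma$. Add the field $-(\mu/\sigma)e^{\mathrm i\gamma_j}$ at $x_i$ and the field $-(\mu/\sigma)e^{\mathrm i\gamma_i}$ at $x_j$.
- Give $g$ the field $-15u\,\mathrm i-\sum_i\Lambda_i\big(b_ie^{\mathrm i(\gamma_i+s_i\sigma)}+10e^{\mathrm i\gamma_i}\big)$.

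Merge parallel lines. Round each weight to a nonnegative multiple of $\sigma^4$, with error at most $\sigma^4$. Finally set $D_j=S\Delta_j$, where

$$\Delta_{r_k}=K,\qquad\Delta_g=\sigma^{-4},\qquad\Delta_{x_i}=\Delta_{y_i}=\Lambda_i/\sigma .$$

All these numbers can be computed to the required accuracy in time polynomial in $N$ and $\log Q$. The lines other than the six ring lines have total weight at most $\sigma^{-12}$. Put $F_{\max}=\sum_kB_{gk}+2u=O(1/\sigma)$.

### C. Reduced dynamics

Primes now denote derivatives in $\tau=t/S$, and durations are measured in $\tau$. The *reduced equations* are

$$v_i'=q(v_i)-b_i\big(1-\cos(\varphi-\alpha_i)\big)+\frac\mu{\Lambda_i}I_i,\tag{4}$$

$$I_i=\eta_i+\sum_{j\sim i}\cos(\alpha_i-\alpha_j)(v_j-w_{ij})+O(Q^{-4}),\tag{5}$$

$$\sigma^{-4}\varphi'=\pm F-15u\cos\varphi-\bar u\,v_{\mathsf L}\sin(\varphi-\pi/3)+e,\qquad|e|\le\tfrac32u,\tag{6}$$

together with the bounds $v_i=O(1)$ and $|\varphi'|\le\sigma^2$.

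**Lemma 3.** *Consider any control within the limits.*

1. *Let $0\le F\le\bar u$. On every trajectory, either $\theta_g-\theta_{r_0}$ is bounded, or from some time on there are functions $\varphi,v_i$ satisfying the reduced equations with a fixed sign, and $\varphi\mp(\theta_g-\theta_{r_0})$ is bounded.*
2. *For each $v^0\in[-1,3]^N$ there is a state with a neighborhood from which, for all $0\le F\le F_{\max}$, the reduced equations hold from time zero with sign $+$ and $\varphi=\theta_g-\theta_{r_0}+o(1)$. The initial value of $(\varphi,v)$ depends continuously on the initial state and equals $(0,v^0)$ at that state.*

We call $\varphi$ the *clock*. Cell $i$ is *on* if $v_i\ge2$ and *off* if $v_i\le0$. The latch is *quiet* if $|v_{\mathsf L}|\le2Q^{-3}$. The *window* of cell $i$ is $|\varphi-\alpha_i|\le2\rho$, with distance measured on the circle.

**Lemma 4.** *Under the reduced equations:*

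1. *A cell that is off stays off while $|\varphi-\alpha_i|\ge\rho$.*
2. *An ordinary cell that is on stays on while $|\varphi-\alpha_i|\le2\pi/3+2\rho$. The latch, once on, stays on.*
3. *After the first $Q$ time units, an ordinary cell is off whenever $\varphi\equiv\alpha_i+\pi$.*
4. *The inequality $v_{\mathsf L}\ge-2Q^{-3}$ persists once it holds. From some time on, the latch is always on or always quiet.*

Consider a monotone crossing of the window of cell $i$, in either direction. Its *observation period* consists of the crossing and the preceding $Q$ time units. The crossing is *proper* if, throughout this period, the reduced equations hold, all ordinary outputs of $i$ are off, and the latch is quiet.

An input *agrees* if it is on with lag $\pi/3$, or off with lag $2\pi/3$, throughout the observation period. It *vetoes* if it is off with lag $\pi/3$, or on with lag $2\pi/3$, throughout that period. An input may do neither.

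**Lemma 5.** *In a proper crossing:*

1. *If all inputs agree, the cell is on at the end.*
2. *If some input vetoes and the cell is off at the start, it stays off. This also holds for any initial part of a crossing.*
3. *Let $i,i'$ be ordinary cells with the same phase and inputs, with $\eta_i-\eta_{i'}=1/4$. Suppose the crossing is proper for both and both start off. Then, at the end, $i$ is on or $i'$ is off.*

### D. Proofs of the theorems

*Proof of Theorem 2.* The energy

$$V=\tfrac12\sum_jM_j\omega_j^2-\sum_{\{j,k\}}B_{jk}\cos(\theta_j-\theta_k)-F(\theta_g-\theta_{r_0})$$

satisfies

$$\dot V=-\sum_jD_j\omega_j^2-\sum_j\omega_jd_j.\tag{7}$$

Under an OLC controller, $\omega_jd_j\ge0$.

**Part 1.** Extend the sine from $[-1,1]$ to an odd increasing function with slope $\cos1$ outside that interval. The corresponding potential energy is convex and coercive modulo rotation, so it has a minimizer.

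At the minimizer, $g$ has the largest angle. Otherwise the set of buses with largest angle would export positive power while having nonpositive injection. Similarly, $r_0$ has the smallest angle. Every line at $g$ thus carries nonnegative outward flow, and the line $gr_0$ carries at most $F\le\bar u$.

All angle differences are therefore $O(\sigma\bar u)\le1/Q$, and the minimizer is an equilibrium of the original network. The Hessian of the potential there is a connected Laplacian with positive weights, so (7) gives stability.

**Rounds.** We record a fact used in both remaining parts. When the latch is quiet, (6) gives

$$|\sigma^{-4}\varphi'\mp F+15u\cos\varphi|\le2u.\tag{8}$$

Suppose the sign is $+$ and $F\ge13u$. Since $13-15/\sqrt2-2>0$, the clock moves strictly forward on $[\pi/4,7\pi/4]$ modulo $2\pi$. This arc contains every window. Define a *round* as the period between the first arrivals of $\varphi$ at successive multiples of $2\pi$. In a round, each window is crossed once, monotonically, in order of phase.

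An ordinary output $j$ of cell $i$ is turned off at $\alpha_j-\pi$, at least $\pi/3$ before $\alpha_i$. By Lemma 4, it stays off until its own window. Moving the clock by $\pi/4$ takes much longer than $Q$. Hence, after one full round and as long as the latch is quiet:

(∗) Every crossing is proper, and every ordinary cell starts its window off. An ordinary cell that ends its window on or off keeps that status through the windows of its outputs.

Lemma 5 then shows that the cells obey the rule of Section IV-A. A single veto suffices even when other inputs are neither on nor off.

**Part 2.** Let $F\le\bar u$. We claim that $\theta_g-\theta_{r_0}$ is bounded above on every trajectory. Suppose not. By Lemma 3, the reduced equations eventually hold and $\pm\varphi$ is unbounded above.

If the latch is eventually on, the right side of (6) is negative at $\varphi\equiv5\pi/6$ and positive at $\varphi\equiv-\pi/6$, because $2\bar u>F+17u$. This bounds $\varphi$. So the latch is eventually always quiet. Also $F\ge13u$, since otherwise (8) blocks the clock at $0$ for sign $+$ and at $\pi$ for sign $-$.

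Suppose the sign is $-$. By (8), the clock repeatedly crosses $[-3\pi/4,3\pi/4]$ modulo $2\pi$, moving backward. It turns $\mathsf W_0$ off at $2\pi/3$ and then crosses the window of the latch. The latch has no outputs, and its only input agrees. By Lemma 5 it turns on, a contradiction.

Suppose the sign is $+$, and consider rounds in which (∗) holds. No alarm can end its window on. Such an alarm would veto $\mathsf W_0$, and the latch would turn on in the next round.

If some $\mathsf R_j$ ended its window neither on nor off, two applications of Lemma 5(3) would show that $\mathsf R_j^+$ is on and $\mathsf R_j^-$ is off. Then $\mathsf C_j^+$ and the alarm $\mathsf A_j$ would turn on. Thus, in each round, the cells $\mathsf R_j$ define a Boolean state $z$. It is live, since otherwise $\mathsf A_0$ would turn on.

By (∗), the term cells evaluate correctly, $\mathsf W_j$ takes the value $\neg\Psi_j(z)$, and the next round has state $\Psi(z)$. We obtain an orbit with no dead state, contrary to mortality. This proves the claim.

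It follows that $V$ is bounded below, so (7) gives $\omega\in L^2$ under every OLC controller. At generator buses, $\omega_j$ and $\dot\omega_j$ are bounded. At load buses, $\omega_j$ is a bounded Lipschitz function of $\theta$, because $\omega_j\mapsto D_j\omega_j+d_j(\omega_j)$ has a Lipschitz inverse. Hence $\omega$ is uniformly continuous and tends to zero. So does $d$.

**Part 3.** Apply Lemma 3(2) with the following values:

- $v^0_i=3$ for $\mathsf W_0$ and for each $\mathsf W_j$ with $z_j^0=0$;
- $v_i^0=-1$ for all other ordinary cells;
- $v^0_{\mathsf L}=-Q^{-3}$.

Choose a neighborhood small enough to preserve these statuses and to keep the latch quiet.

Let $20u\le F\le F_{\max}$. While the latch is quiet, (8) gives $\varphi'\ge3u\sigma^4$. The initial statuses make (∗) valid from the start.

Suppose a round starts with the latch off and quiet, $\mathsf W_0$ on, and $\mathsf W_j=\neg z_j$. Then $\mathsf W_0$ vetoes the latch. By Lemmas 4 and 5(2), $v_{\mathsf L}$ cannot leave $[-2Q^{-3},0]$ in this round, so the round is completed. All three readers of variable $j$ take the value $z_j$. If $z$ is live, every alarm stays off, and the round ends with $\mathsf W_0$ on and $\mathsf W_j=\neg\Psi_j(z)$.

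By induction, $\ell$ live states give $\ell+1$ completed rounds, which proves the first assertion. If the whole orbit is live, $\theta_g-\theta_{r_0}$ grows at least linearly, so $\omega\not\to0$.

Finally, if $F>F_{\max}$, then (2) gives $\frac d{dt}(M_g\omega_g+D_g\theta_g)\ge u$. Again $\omega\not\to0$. ∎

*Proof of Theorem 1.* Hardness follows from Lemma 1 and Theorem 2 with $F=20$.

For membership we use two standard facts. Reachability in an exponentially large graph whose arcs can be tested in polynomial space is in PSPACE [20]. So is solvability of a system of rational polynomial equations and inequalities over the reals [21].

Write the uncontrolled system as $\dot\chi=\Phi(\chi)$, where $\chi=(\theta\bmod2\pi,\omega_{\mathcal G})$. The set

$$\mathcal X=\Big\{\chi:\ D_j|\omega_j|\le|P_j^m|+\sum_kB_{jk}+2\ \text{ for all }j\in\mathcal G\Big\}$$

is compact. Under every admissible control it is invariant and is reached in finite time. Let $L\ge2$ be an integer of polynomial bit length that bounds $n$, the data, and the reciprocals of all nonzero $M_j$ and $D_j$. On $\mathcal X$, both $\Phi$ and its Lipschitz constant are $L^{O(1)}$.

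Let $\delta$ be a sufficiently high fixed power of $1/L$, and $h$ a sufficiently high fixed power of $\delta$. Take a grid in $\mathcal X$ within distance $h\delta$ of every point. Draw an arc from $\chi$ to $\chi^+$ if

$$|\chi^+-\chi-h\Phi(\chi)|\le6h\delta,$$

where the left side is evaluated with error at most $h\delta$.

Call a grid point a *target* if $|\omega_{\mathcal G}|\le\delta$ and a rational $h\delta$-approximation of $(\cos\theta,\sin\theta)$ is within $\delta$ of $(\cos\theta^*,\sin\theta^*)$ for some exact uncontrolled equilibrium $\theta^*$. This is a polynomial feasibility problem. Accept if every grid point has a path to a target. The test uses polynomial space.

Suppose the instance is convergent. Choose an OLC controller with quadratic costs and a gain so small that it changes $\Phi$ by at most $\delta$ on $\mathcal X$. Each trajectory has $\omega\to0$, so its limit set consists of uncontrolled equilibria. Sampling it at multiples of $h$ and rounding to the grid gives a path to a target. The test accepts.

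Conversely, suppose the test accepts. From any state, first enter $\mathcal X$ with $d=0$. Take a path to a target from a nearest grid point, and replace its first vertex by the current state. Linear interpolation gives a curve with $|\dot\chi-\Phi(\chi)|=O(\delta)$.

At a generator bus this curve has $\dot\theta_j=\omega_j+\epsilon_j$ with $\epsilon_j=O(\delta)$. Let $\dot\nu_j=-\nu_j+\epsilon_j$, starting from zero, and replace $(\theta_j,\omega_j)$ by $(\theta_j-\nu_j,\omega_j+\nu_j)$. Now (1) holds exactly. Since $\nu_j$ and $\dot\nu_j$ are $O(\delta)$, equation (2) holds with a control of size $L^{O(1)}\delta\le1$.

The curve ends within $L^{O(1)}\delta$ of an equilibrium. A cubic interpolation of the angles reaches that equilibrium at rest in unit time, again with admissible control. Afterwards set $d=0$. Thus every state can be steered to the optimum, and the instance is not unstabilizable. ∎

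## V. Case study

Let the machine be a $k$-bit counter, started at zero, that becomes dead when the counter overflows. It is mortal and has $O(k^2)$ terms. Take $Q=\max\{Q_0,N\}$ and $F=20$.

Theorem 2 gives a network with $O(k^2)$ buses, polynomially bounded data, and a stable operating point with angle differences at most $1/Q$. Every OLC controller converges globally on it. Nevertheless, from an open set of initial states, the source slips at least $2^k$ full turns against the sink under every admissible control. Since $|\varphi'|\le\sigma^2$, this takes time exponential in $k$.

## VI. Conclusion

With linearized flows, global convergence of load-side primary frequency control holds for every network and every OLC design. With sinusoidal flows and bounded loads, distinguishing that situation from failure of every controller is PSPACE-complete, and the associated loading margins are PSPACE-hard to approximate within exponential factors. Unless P = PSPACE, an efficient global criterion with a useful bound on its conservatism must restrict the topology, the parameters or the initial states.

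## Appendix: Proofs of Lemmas

### 1) Proof of Lemma 1

Fix a deterministic polynomial-space Turing machine for a PSPACE-complete language. Assume that, on accepting, it remains in its accepting state on the first tape cell. For a given input, encode configurations by $k$ bits so that each updated bit depends on $O(1)$ bits. Extend the local rules arbitrarily to invalid codes.

Add a $(k+1)$-bit counter, incremented at each step. When it overflows, reload the initial configuration. Add a bit $z_1$ whose next value is zero exactly when the first tape cell shows the accepting state. Each coordinate of this map has a disjunctive normal form of polynomial size. Let $z^0$ consist of $z_1=1$, the initial configuration and counter zero.

Every orbit reaches a reload and then follows the true computation for at least $2^k$ steps. If the input is accepted, every orbit therefore contains a dead state. Otherwise the entire orbit of $z^0$ is live. ∎

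### 2) Proof of Lemma 2

At a critical point, all six consecutive differences have the same sine. Modulo $2\pi$, suppose $j$ of them equal $\pi-a$ and the others equal $a$. Then $(6-2j)a+j\pi\equiv0$. This is impossible for $j=3$ and has finitely many solutions otherwise. So there are finitely many critical points modulo the periods of $U$.

Let $E$ be the space of real vectors $\zeta$ with $\sum_k\zeta_ke^{\mathrm ik\pi/3}=0$. It is defined by rational equations and contains $(1,\dots,1)$. Suppose $\sum_k\zeta_ke^{\mathrm i\vartheta_k}=0$ for all $\zeta\in E$. Then

$$e^{\mathrm i\vartheta_k}=a_1e^{\mathrm ik\pi/3}+a_2e^{-\mathrm ik\pi/3}$$

for some complex $a_1,a_2$. All six moduli equal one only if $a_1a_2=0$, so $\vartheta$ is a hexagon. Each other critical point thus excludes a proper subspace of $E$. A positive rational vector outside these finitely many subspaces proves part 1.

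For part 2, shrink $\varepsilon$ so that the closed $\varepsilon$-balls about critical points are disjoint. Let $\lambda>0$ bound $|\nabla U|$ from below outside the $\varepsilon/2$-balls. Choose $\varepsilon'<\varepsilon/2$ so that $U$ varies by at most $\lambda\varepsilon/12$ on each $\varepsilon'$-ball. Let $\delta$ be half the infimum of $|\nabla U|$ outside these small balls. There,

$$U'\le-\tfrac12|\nabla U|^2\le-\tfrac13|\nabla U|\,|\vartheta'|.$$

Since $U$ is bounded, the curve visits small balls at arbitrarily late times. Every excursion from a small ball that reaches distance $\varepsilon$ lowers $U$ by at least $\lambda\varepsilon/6$. The end of one such excursion and the start of the next lie in the same small ball, so $U$ gains at most $\lambda\varepsilon/12$ between them. There are therefore only finitely many such excursions. ∎

### 3) Proof of Lemma 3

*Step 1: inertia.* Let $F\le F_{\max}$. The last three terms of (2) have sum at most $3K$ in modulus. Hence the region $|\omega_j|\le6K/D_j$ is invariant and is reached in finite time. In it, put

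$$\tilde\theta_j=\theta_j+M_j\omega_j/D_j,$$

so that $|\tilde\theta_j-\theta_j|\le6K/S^2$. By (2), $\Delta_j\tilde\theta_j'$ equals the sum of those three terms. Replacing $\theta$ by $\tilde\theta$ in the sines costs $O(K^2/S^2)=O(\sigma^4)$. Undoing the rounding costs $O(N\sigma^4)$. Thus, with the unrounded weights,

$$\Delta_j\tilde\theta_j'=P_j^m-d_j+\sum_kB_{jk}\sin(\tilde\theta_k-\tilde\theta_j)+O(\sigma^3).$$

*Step 2: the ring.* Let $\bar\theta$ be the mean of the six angles $\tilde\theta_{r_k}$, and let $\vartheta_k=\tilde\theta_{r_k}-\bar\theta$. Then

$$\bar\theta'=O(\sigma^{15}),\qquad\vartheta'=-\nabla U(\vartheta)+O(\sigma^{15}).$$

By Lemma 2, $\vartheta$ eventually stays within a small absolute distance $\varepsilon$ of a critical point $\vartheta^*$.

Suppose $\vartheta^*$ is not a hexagon, and let $h^*=\sum_k\zeta_ke^{\mathrm i\vartheta_k^*}$. When $\tilde\theta_g-\bar\theta\equiv\arg h^*\pm\pi/2$, the lines of weight $\zeta_k/\sigma$ deliver to $g$ a power of sign $\mp$ and modulus at least $|h^*|/(2\sigma)$. For $F\le\bar u$, all other terms at $g$ total $O(Q^{10})=o(1/\sigma)$. So $\theta_g-\theta_{r_0}$ is bounded.

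Suppose $\vartheta^*$ is a hexagon. If its differences are $-\pi/3$, replace $(\theta,d,F)$ by $(-\theta,-d,-F)$. This gives the sign in (6). The Hessian of $U$ at a hexagon is half the cycle Laplacian. Hence a ball of radius $O(\sigma^{15})$ about $\vartheta^*$ is invariant and is reached.

Measure the angles $\tilde\theta$ from $\bar\theta+\vartheta_0^*$. Write them as $\varphi$ at $g$, $\gamma_i+X_i$ at $x_i$, and $\gamma_i+Y_i$ at $y_i$. Treating the ring as an exact stationary hexagon changes each non-ring equation by $O(\sigma^3)$. The lines of weight $\zeta_k/\sigma$ then cancel. We obtain

$$\sigma^{-1}Y_i'=-H\sin Y_i+\kappa\sin(X_i-Y_i)+O(1),\tag{9}$$

$$\sigma^{-1}X_i'=\kappa\sin(Y_i-X_i)+\big(\kappa-A(1-\tfrac32\sigma^2)\big)\sin X_i+J_i,\tag{10}$$

$$\sigma^{-4}\varphi'=\pm F-R-d_g+O(\sigma^3),\tag{11}$$

where

$$\begin{aligned}J_i={}&-s_ip_i\cos X_i+b_i\sin(\varphi-\gamma_i-X_i)+O(\bar u/\Lambda_i)\\&+\frac\mu{\sigma\Lambda_i}\sum_{j\sim i}\big[\sin(\gamma_j-\gamma_i+X_j-X_i)-\sin(\gamma_j-\gamma_i-X_i)\big],\end{aligned}$$

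$$\begin{aligned}R=15u\cos\varphi+\sum_i\Lambda_i\big\{&b_i[\sin(\varphi-\gamma_i-X_i)-\sin(\varphi-\gamma_i-s_i\sigma)]\\&+10[\sin(\varphi-\gamma_i-Y_i)-\sin(\varphi-\gamma_i)]\big\}.\end{aligned}$$

In particular, $J_i=O(1/\sigma)$ in every configuration, and $|\varphi'|\le\sigma^2$.

*Step 3: the cells.* In (9), the last two terms total at most $2\kappa$ in modulus. Thus $Y_i$ moves toward $0$ modulo $2\pi$, at a speed bounded below, whenever its distance from both $0$ and $\pi$ is at least $4\kappa/H=4A/\kappa=2\sigma^4$. Eventually it remains in one of these two arcs.

Suppose it remains in the arc about $0$. Since $A^2/\kappa=\sigma$,

$$\kappa\sin(Y_i-X_i)+\kappa\sin X_i=\kappa Y_i\cos X_i+O(\sigma),$$

and (10) gives $\sigma^{-1}X_i'=O(A)$. Put $Z_i=\kappa Y_i-A\sin X_i$. Using (9) and $\kappa^2=HA$, we find

$$\sigma^{-1}Z_i'=-HZ_i+O(\kappa A).$$

So a region $|Z_i|=O(\kappa A/H)=O(\sigma)$ is invariant and is reached. In it,

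$$\sigma^{-1}X_i'=A\sin X_i\big(\cos X_i-1+\tfrac32\sigma^2\big)+J_i+O(\sigma).\tag{12}$$

At distance at least $\sqrt\sigma$ from $0$ and $\pi$, the first term points toward $0$ and has modulus at least a constant times $\sigma^{-3/2}$. It dominates the other terms. Eventually $X_i$ therefore remains within $\sqrt\sigma$ of $0$, or remains within $\sqrt\sigma$ of $\pi$.

Call the cell *sound* if both $X_i$ and $Y_i$ end in their arcs about $0$, and *faulty* otherwise.

*Step 4: a faulty cell stops the clock.* Evaluate $R$ at $\varphi\equiv0$, using $\sin(-\gamma_i-X)=-\cos(\beta_i+X)$ and $\cos\beta_i\ge1/2$.

- The sound cells together contribute $O\big(\sum_i\Lambda_i(b_i\sqrt\sigma+\sigma^4)\big)=o(1)$.
- A cell with $Y_i$ near $0$ and $X_i$ near $\pi$ contributes at least $\Lambda_ib_i(1-o(1))\ge2$.
- A cell with $Y_i$ near $\pi$ contributes at least $\Lambda_i(10-2b_i-o(1))\ge2$, whatever $X_i$ is.

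If any cell is faulty, then $R\ge1$ at $\varphi\equiv0$. Adding $\pi$ to $\varphi$ reverses the sign of $R$, so $R\le-1$ at $\varphi\equiv\pi$. For $F\le\bar u$, (11) then bounds $\varphi$, and hence $\theta_g-\theta_{r_0}$.

*Step 5: all cells sound.* Take $X_i$ near zero and write $X_i=\sigma\xi_i$. The first term of (12) is

$$3\xi_i(1+O(\sigma))-\xi_i^3(1+O(\sigma)),$$

and $|J_i|\le O(1)+\mu N\max_j|\xi_j|$. Thus $\max_i|\xi_i|$ decreases at a rate bounded below whenever it exceeds a sufficiently large absolute constant. It eventually stays below that constant. Expanding (12) now gives

$$\xi_i'=3\xi_i-\xi_i^3-s_ip_i-b_i\cos(\varphi-\beta_i)+\frac\mu{\Lambda_i}\sum_{j\sim i}\cos(\beta_i-\beta_j)\xi_j+O\Big(\sigma+\frac{\bar u}{\Lambda_i}\Big).$$

Set $v_i=1-s_i\xi_i$. Using (3) and $e^{\mathrm i\alpha_i}=s_ie^{\mathrm i\beta_i}$ gives (4) and (5), since $(\Lambda_i\sigma+\bar u)/\mu=O(Q^{-4})$. Likewise,

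$$R=15u\cos\varphi+\sigma\sum_i\Lambda_ib_iv_i\sin(\varphi-\alpha_i)+o(u).$$

The ordinary cells contribute $O(\sigma N)=o(u)$, while $\sigma\Lambda_{\mathsf L}b_{\mathsf L}=\bar u$. With $|d_g|\le u$, this gives (6) and proves part 1.

For part 2, take

$$\omega_{\mathcal G}=0,\quad\theta_{r_k}=k\pi/3,\quad\theta_g=0,\quad X_i=\sigma s_i(1-v_i^0),\quad Y_i=(A/\kappa)\sin X_i .$$

This state is interior to the invariant regions used above for $\omega$, $\vartheta$, $Y_i$, $Z_i$ and $\xi$. Their invariance needs only $F\le F_{\max}$. The estimates therefore hold from time zero in a neighborhood of it. ∎

### 4) Proof of Lemma 4

Since $I_i=O(Q)$, the last term of (4) is $O(Q^{-5})$ for an ordinary cell and $O(Q^{-15})$ for the latch.

At $v_i=0$ and $|\varphi-\alpha_i|\ge\rho$, the middle term is at most $-b_iQ^{-4}/3$. It dominates the last term, which proves part 1.

At $v_i=2$, we have $q=4$. The subtracted term is at most $7/2+o(1)$ for an ordinary cell in the stated range, and at most $2Q^{-6}$ for the latch. This proves part 2.

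During the $Q$ time units before $\varphi\equiv\alpha_i+\pi$, the subtracted term for an ordinary cell is $14/3-o(1)$. Since $q\le4$ on $[0,\infty)$, we have $v_i'\le-1/2$ whenever $v_i\ge0$. As $v_i=O(1)$, part 3 follows.

For $v_{\mathsf L}\le2$, we have $v_{\mathsf L}'\ge v_{\mathsf L}^2-3Q^{-6}$. This is at least $Q^{-6}$ when $|v_{\mathsf L}|\ge2Q^{-3}$. So the latch eventually remains at or above $-2Q^{-3}$, and it turns on if it ever reaches $2Q^{-3}$. This proves part 4. ∎

### 5) Proof of Lemma 5

Let $j\sim i$ be ordinary, and put $\psi=\alpha_i-\alpha_j$. During the observation period,

$$v_j'=q(v_j)-\tfrac73(1-\cos\psi)+O(\rho).$$

On $v\le0$, the main term points toward $v^-(\psi)$, with modulus at least a constant times the distance to that root. The same holds for $v^+(\psi)$ on $v\ge2$. After $Q$ time units, and hence throughout the crossing,

$$v^-(\psi)-O(\rho)\le v_j\le v^+(\psi)+O(\rho).$$

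Moreover, $v_j=v^-(\psi)+O(\rho)$ if $j$ has been off throughout, and $v_j=v^+(\psi)+O(\rho)$ if it has been on throughout.

In (5), each output and each agreeing input therefore contributes $O(\rho)$. This includes a quiet latch. Every input contributes at most $O(\rho)$ from above, and a vetoing input contributes at most $-1+O(\rho)$. Since $N\rho\le1/Q$, we have $I_i\ge1/5$ if all inputs agree, and $I_i\le-1/5$ if one vetoes.

For part 1, consider the passage through $|\varphi-\alpha_i|\le Q^{-6}$. There, $b_i(1-\cos(\varphi-\alpha_i))=o(\mu/\Lambda_i)$. Hence $v_i'\ge Q^{-16}/10$ whenever $v_i\le3$. The passage lasts at least $Q^{-6}\sigma^{-2}=Q^{34}$, so the cell turns on. It stays on by Lemma 4.

For part 2, $I_i\le-1/5$ makes (4) strictly negative at $v_i=0$. This uses the hypotheses only up to the current time.

For part 3, the input terms of $I_i$ and $I_{i'}$ coincide, so $I_i-I_{i'}\ge1/5$. The difference $\delta=v_i-v_{i'}$ satisfies

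$$\delta'\ge q(v_i)-q(v_{i'})+\mu/5 .$$

Each quarter of the window takes at least $\rho\sigma^{-2}=Q^{38}$ time units to cross. In the first quarter both cells stay off. Since $q$ decreases on $(-\infty,0]$, we have $\delta'\ge\mu/5$ while $\delta\le0$. So $\delta$ becomes nonnegative. It remains so, because $\delta'>0$ at $\delta=0$.

In the last quarter, both statuses are preserved by Lemma 4. If at the end $i$ is not on and $i'$ is not off, then $0<v_{i'}\le v_i<2$ throughout that quarter. Since $q$ increases on $[0,2]$, we get $\delta'\ge\mu/5$ for at least $Q^{38}$ time units. This contradicts $\delta<2$. ∎
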